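# A square-root barrier for stable semi-random sampling in infinite-dimensional compressed sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Semi-random sampling takes an initial block of measurements in full and subsamples a second block uniformly. We determine how far it can be improved, over all pairs of orthonormal bases and all reconstruction methods, for $k$-sparse vectors supported in the first $M$ coefficients. For every pair there are infinitely many $M$ at which any semi-random scheme with the balancing property and a fixed $l^2$ stability constant $\kappa$ needs at least $c\sqrt{kM\log(eM/k)}$ samples, for all $k\le M$. A suitable pair attains this order. If a fraction $\delta$ of the energy may lie beyond the sampled range, the barrier persists for $\kappa^2<\max\{2,1/\delta\}$, whereas for $\kappa^2>\max\{2,1/\delta\}$ some pair needs only $\mathcal O(k\log(eM/k))$ samples. For a suitable pair, a third sampling level also removes the barrier. Finally, we give lower bounds for stable $r$-level Fourier sampling with wavelets and Legendre polynomials, and for noiseless $l^1$-minimization with periodized wavelets.**

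***Index Terms*—Compressed sensing, semi-random sampling, multilevel sampling, balancing property, lower bounds**

## I. Introduction

In finite dimensions, compressed sensing (CS) recovers a $k$-sparse vector of length $M$ from a number of measurements proportional to
$$s=s(k,M):=k\log(eM/k).$$
The measurement matrix may be designed afresh for each $M$. In infinite-dimensional CS this freedom is absent. A sampling basis $\{\psi_i\}$ and a reconstruction basis $\{\varphi_j\}$ determine a single operator $U=(\langle\varphi_j,\psi_i\rangle)_{i,j\in\mathbb N}$, whose rows must serve for every bandwidth $M$. Its coherence $\mu(U)=\sup|u_{ij}|$ does not decrease with $M$, and so the usual guarantees for uniform subsampling eventually become vacuous.

### A. Semi-random sampling and its cost

Adcock, Hansen, Herrholz and Teschke [2] proposed *semi-random sampling* as a remedy. One takes the first $N_1$ samples, together with $m_2$ random samples from $\{N_1+1,\dots,N_2\}$. The same pattern is used in microscopy as the half-half strategy [17].

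Let $P_n$ project onto the first $n$ coordinates. For fixed failure probability, the guarantee announced in [2, §III-A] asks that $m_2$ exceed
$$N_2\cdot\mu^2(UP_{M_1}^\perp)\cdot k$$
times a logarithmic factor. Here $N_1$ and $N_2$ are tied to $M_1$ and $M$ by a *balancing property*. For Fourier samples and wavelets, $\mu^2(UP_n^\perp)=\mathcal O(1/n)$ [2, Thm. 14]. In the favourable case $N_1\asymp M_1$ and $N_2\asymp M$, optimizing over $M_1$ gives about $\sqrt{kM\log M}$ samples in total.

For small $k$ this is far below $M$, but also far above $s$. We ask whether a sharper analysis, another decoder or a better pair of bases could close the gap.

### B. Earlier work

Two levels were extended to many in [4]. Further sufficient conditions for multilevel and variable-density sampling appear in [1], [14], [15]. The closest limitation result is due to Jones, Adcock and Hansen [12], who showed that the squared tail coherences of an isometry are never summable. Thus the decay rate for wavelets is the best possible power law. This restricts what coherence estimates can certify, but it does not bound the number of samples that recovery requires.

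Lower bounds of order $s$ hold for arbitrary linear measurements [9], [16]. We know of no larger lower bound for semi-random sampling that applies to every pair of bases.

**Remark 1** Several of our tools come from elsewhere. Combining Gaussian channel capacity with Fano's inequality follows Price and Woodruff [16], and we use a distance form of that inequality as in [10]. The net argument is that of [5]. Treating different scales with independent random matrices goes back to [18], and Theorem 11 adapts the Dirac comb example of [6]. Our contributions are the comparison of two bandwidths within one arbitrary operator, the resulting exact threshold, and the constructions that show it is sharp.

### C. Examples

The two examples of [2] use the samples $\sqrt\omega\,\mathcal Ff(\omega\xi_i)$, where $(\xi_i)=(0,1,-1,2,-2,\dots)$.

In the *wavelet example*, the reconstruction system is the family of compactly supported orthonormal wavelets in [2, App. A], ordered by scale. Its members are supported in an interval $[-b,b]$, and $\omega\le 1/(2b)$. In the *Legendre example*, it consists of the orthonormal Legendre polynomials on $(-1,1)$, and $\omega=1/2$. In both cases $U$ is an isometry.

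### D. Key results and outline

Let $\kappa$ be the factor by which the reconstruction may amplify an $l^2$ perturbation. Let $\delta$ be the fraction of signal energy allowed beyond the sampled range. We prove the following.

- If $\kappa^2<\max\{2,1/\delta\}$, then for **every** isometry, semi-random sampling needs order $\sqrt{Ms}$ samples at infinitely many $M$. Under the balancing property of [2], this holds for every fixed $\kappa$.
- For each $\kappa>1$, one unitary attains $\mathcal O(\sqrt{Ms})$ for all $k$ and $M$, with $\delta=0$. The bound is therefore sharp, including the logarithm.
- If $\kappa^2>\max\{2,1/\delta\}$, some unitary needs only $\mathcal O(s)$ samples. With three levels, this is possible for every $\kappa>1$ and $\delta=0$.
- In both examples of §I-C, stable $r$-level sampling needs order at least $M^{1/r}s^{1-1/r}$ at every $M$.
- For periodized wavelets, $k$ above a constant, $M$ a power of two and $N_2\ge M$, even noiseless $l^1$-minimization needs order $\sqrt{kM}$ semi-random samples.

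Definitions are in §II, the general results in §III and the examples in §IV. Appendix A contains two lemmas, and Appendix B the remaining proofs.

## II. Sampling schemes, balancing and stability

Throughout, $U$ is an isometry of $l^2(\mathbb N)$ and $\|\cdot\|$ is the $l^2$ or operator norm. We write $[n]=\{1,\dots,n\}$, and $P_I$ for the coordinate projection onto $I$. Intervals of indices contain integers only. The set $\Sigma_{k,M}$ consists of the vectors with at most $k$ nonzero entries, all in $[M]$. For $1\le k\le M$,
$$\max\{k,\log(eM)\}\le s\le M.$$

**Definition 2** ([2], [4])**.** *An $r$-level scheme is given by integers $0=N_0\le N_1\le\dots\le N_r=N$ and $0\le m_l\le N_l-N_{l-1}$. Its sample set $\Omega$ is the union of independent, uniformly random $m_l$-subsets of the levels $(N_{l-1},N_l]$. Its size is $m=\sum_l m_l$. It is semi-random if $r=2$ and $m_1=N_1$.*

The parameters of a scheme may depend on $U$, $k$ and $M$ in any way.

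**Definition 3.** *For $\delta\in[0,1]$, a scheme is $\delta$-balanced at $M$ if*
$$\|P_M-P_MU^*P_NUP_M\|=\|P_N^\perp UP_M\|^2\le\delta .$$

Every scheme is $1$-balanced. The weak balancing property imposed in [2, Def. 7 and §III-A] implies
$$\|P_N^\perp UP_M\|^2\le\Big(4\sqrt{\log_2(4N/m)}\Big)^{-1}.\tag{1}$$

**Definition 4.** *Let $\kappa\ge1$ and $\epsilon\in(0,1)$. A scheme is $(\kappa,\epsilon)$-stable at $(k,M)$ if there is a measurable decoder $\Delta$ such that, for each $\alpha\in\Sigma_{k,M}$ and each $z\in l^2(\mathbb N)$ with $\|z\|\le1$,*
$$\mathbb P\big(\|\Delta(\Omega,P_\Omega(U\alpha+z))-\alpha\|\le\kappa\big)\ge1-\epsilon .$$

**Remark 5** This is a mild form of $l^2$ stability. The signal and perturbation are fixed before $\Omega$ is drawn, the decoder knows the perturbation level, and its computational cost is unrestricted. For unitary $U$, putting $z=Uh$ describes noiseless samples of the compressible vector $\alpha+h$.

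The definition also covers the usual weighted noise guarantees, as in [14]. Let $D$ divide sample $i$ by $\mathbb P(i\in\Omega)^{1/2}$, so that $\mathbb E\|DP_\Omega z\|^2\le1$. Suppose that, with probability $3/4$, a method has error at most $\kappa_0\eta$ for all noise $e$ with $\|De\|\le\eta$. Markov's inequality then gives $(2\kappa_0,1/2)$-stability.

## III. The square-root barrier

### A. The lower bound

We use the convention $1/0=\infty$.

**Theorem 6.** *Let $\epsilon\in(0,1)$, $\delta\in[0,1]$ and $1\le\kappa^2<\max\{2,1/\delta\}$. There is $c=c(\kappa,\delta,\epsilon)>0$ with the following property. For every isometry $U$ there is an infinite set $\mathcal M\subseteq\mathbb N$ such that, for all $M\in\mathcal M$ and $1\le k\le M$, every semi-random scheme that is $\delta$-balanced at $M$ and $(\kappa,\epsilon)$-stable at $(k,M)$ satisfies*
$$m\ge c\sqrt{kM\log(eM/k)}.\tag{2}$$

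For $\kappa<\sqrt2$, no balancing assumption is needed. For the schemes of [2], no restriction on $\kappa$ is needed:

**Corollary 7.** *For every $\kappa\ge1$ and $\epsilon\in(0,1)$, the conclusion of Theorem 6 holds with $c=c(\kappa,\epsilon)$ when $\delta$-balancing is replaced by (1).*

### B. Sharpness

As in [2], we call $U$ *asymptotically incoherent* if $\mu(UP_n^\perp)\to0$. We call it *localized* if
$$\lim_{\Lambda\to\infty}\ \sup_{j\in\mathbb N}\|P_{\Lambda j}^\perp Ue_j\|=0.$$

**Theorem 8.** *Let $\kappa>1$ and $\epsilon\in(0,1)$. In each case below there are an asymptotically incoherent unitary $U$ and a constant $C$, both independent of $k$ and $M$, such that for all $1\le k\le M$ some scheme of the stated kind is $(\kappa,\epsilon)$-stable at $(k,M)$.*

*(a) For every $r\ge2$, a $0$-balanced $r$-level scheme with $m_1=N_1$ and $m\le CrM^{1/r}s^{1-1/r}$. This $U$ is localized.*

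*(b) If $\delta\in(0,1]$ and $\kappa^2>\max\{2,1/\delta\}$, a $\delta$-balanced semi-random scheme with $m\le Cs$.*

*(c) A $0$-balanced three-level scheme with $m_1=N_1$ and $m\le Cs$. For infinitely many $M$, a $0$-balanced semi-random scheme achieves the same bound.*

Part (a) with $r=2$ matches (2). Part (b) shows that the threshold for $\kappa$ is exact, although we do not settle the case of equality. Part (c) shows that Theorem 6 extends neither to three levels nor to all bandwidths. The order $s$ in (b) and (c) is optimal, by Lemma 13 with $I=\mathbb N$.

Every unitary is the change-of-basis operator between the Fourier basis and some orthonormal basis. Hence these examples all occur with Fourier sampling. The bases are obtained probabilistically, and we make no claim that the decoders are efficient.

### C. Explanation of the barrier

Informally, suppose that the first $n$ columns of $U$ have most of their energy in the first $\Theta(n)$ rows. If $n$ is much larger than $m$, the full block sees little of this energy. The random block must then place about $s$ samples below $\Theta(n)$. Balancing forces that block to extend to $\Theta(M)$, so $m\gtrsim s\Theta(M)/\Theta(n)$.

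The ratio $\Theta(n)/n$ is bounded below and cannot keep falling. Thus $\Theta(M)/\Theta(n)\gtrsim M/n$ for infinitely many $M$, and taking $n\asymp m$ gives $m^2\gtrsim Ms$.

To escape, we use blocks of very rapidly increasing size and let the columns leak energy into the next block of rows. One random level then sees two consecutive blocks of columns, and all earlier blocks are small enough to sample fully. The useful leak is at most $\min\{\delta,1/2\}$, which is the source of the threshold.

## IV. Wavelets and polynomials

### A. Stable recovery with $r$ levels

For localized operators the barrier holds at every bandwidth, without any balancing assumption.

**Theorem 9.** *Let $U$ be localized, $r\ge1$, $\kappa\ge1$ and $\epsilon\in(0,1)$. There is $c=c(U,r,\kappa,\epsilon)>0$ such that, for all $1\le k\le M$, every $r$-level scheme that is $(\kappa,\epsilon)$-stable at $(k,M)$ satisfies*
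$$m\ge c\,M^{1/r}\big(k\log(eM/k)\big)^{1-1/r}.$$

**Proposition 10.** *The wavelet and Legendre examples of §I-C are localized.*

In these examples, therefore, no fixed number of levels gives stable recovery from $k\operatorname{polylog}M$ samples for all $k$ and $M$. By Theorem 8(a), the bound is optimal over the class of localized operators.

### B. Exact recovery with wavelets

The decoder of [2] for sparse vectors is
$$\min\|\eta\|_{l^1}\quad\text{subject to}\quad P_\Omega UP_M\eta=P_\Omega U\alpha.\tag{3}$$
Let $\psi$ be an orthonormal wavelet from a multiresolution analysis whose scaling function and wavelet are bounded and compactly supported. Consider its periodized basis of $L^2(0,1)$, ordered by scale, with Fourier samples at the integers $\xi_i$. This includes all Daubechies wavelets and the Haar setting of [2, §IV-B].

**Theorem 11.** *In this setting, for each $\epsilon\in(0,1)$ there are $k_0=k_0(\psi)$ and $c=c(\psi,\epsilon)>0$ with the following property. Let $M$ be a power of two and $k_0\le k\le M$. For every semi-random scheme with $N\ge M$ and $m\le c\sqrt{kM}$, there is a fixed $\alpha\in\Sigma_{k,M}$ that, with probability at least $1-\epsilon$, is not a minimizer of (3).*

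**Remark 12** The error bound announced in [2, (26)] uses $\|h\|_{l^1}$ and a factor that grows with $N_2/m_2$. It does not give a fixed $\kappa$, so Theorem 6 does not apply to it. Theorem 11 does apply, since (1) implies $N\ge M$. For these wavelets, the count $\sqrt{kM\log M}$ of §I-A can therefore be improved by at most a factor of order $\sqrt{\log M}$.

## Appendix A: Two lemmas

Define probability measures on the row indices by
$$\nu_n(I)=\frac1n\sum_{j\le n}\|P_IUe_j\|^2 .$$
The rows of an isometry have norm at most one, so
$$\nu_n(I)\le |I|/n.\tag{4}$$
The first lemma says that rows which receive few samples cannot contribute to stability.

**Lemma 13.** *Let $\kappa\ge1$, $\epsilon\in(0,1)$ and $0<\theta<\kappa^{-2}$. There are $c_0>0$ and an integer $L_0\ge3$, depending only on these parameters, such that every scheme that is $(\kappa,\epsilon)$-stable at $(k,M)$ has the following properties.*

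*(i) $m\ge k$.*

*(ii) If $L_0k\le n\le M$, and $I\subseteq\mathbb N$ satisfies $\mathbb E|\Omega\cap I|\le c_0k\log(n/k)$, then $\nu_n([N]\setminus I)>\theta$.*

*Proof:* (i) Suppose $m<k$. Take $z=0$ and let $\alpha$ be an isotropic complex Gaussian vector on $[k]$. For each $\Omega$, the component of $\alpha$ along a unit vector of $\mathbb C^k$ in the kernel of $P_\Omega U$ is independent of the data. As the variance grows, the probability of error at most $\kappa$ tends to zero. This contradicts stability.

(ii) Choose $\tau\in(0,1)$ such that
$$(1-\tau)\big((1-\tau)^2\kappa^{-2}-\tau\big)>\theta.\tag{5}$$
Put $L=\lfloor n/k\rfloor$ and $\nu=\nu_{kL}$. Split $[kL]$ into $k$ groups of size $L$. Choose independently a uniform index $j_b$ in each group and a uniform sign $\sigma_b$, and set
$$x=k^{-1/2}\sum_{b=1}^k\sigma_be_{j_b}.$$
Then $\|x\|=1$ and $\mathbb E|(Ux)_i|^2=\nu(\{i\})$.

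*Step 1: no fixed vector is likely to be near $x$.* We claim that, for $L_0$ large,
$$\sup_v\mathbb P\big(\|x-v\|^2\le1-\tau\big)\le L^{-\tau k/4}.\tag{6}$$
We may assume $\|v\|\le2$. Then $F=\{j:|v_j|\ge\tau/(4\sqrt k)\}$ has at most $64k/\tau^2$ elements. If fewer than $\tau k/2$ of the $j_b$ lie in $F$, then
$$\|x-v\|^2>(1-\tau/2)(1-\tau/4)^2\ge1-\tau.$$
The number of $j_b$ in $F$ is a sum of independent Bernoulli variables, with total mean at most $|F|/L$. By Chernoff's bound, it reaches $\tau k/2$ with probability at most $(128e/(\tau^3L))^{\tau k/2}$. This proves (6) once $L_0\ge(128e/\tau^3)^2$.

*Step 2: the perturbation.* For $i\in[N]\cap I$, let $w_i$ be independent circular complex Gaussians of variance $\tau\nu(\{i\})$. Set $w_i=0$ otherwise. Take $x$, $w$ and $\Omega$ independent. With $a=\kappa/\sqrt{1-\tau}$, define
$$\alpha=ax,\qquad z=a\big(w-P_{[N]\setminus I}Ux\big).$$
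The data are $aP_{\Omega\cap I}(Ux+w)$. Given $\Omega$, each coordinate is either identically zero or the output of a Gaussian channel with signal-to-noise ratio $1/\tau$. Let $v$ be the decoder's output divided by $a$. The capacity bound and data processing show that the mutual information satisfies
$$\mathcal I(x;v)\le\mathbb E|\Omega\cap I|\log(1+1/\tau)\le2c_0k\log L\,\log(1+1/\tau).$$

*Step 3: Fano's inequality.* Let $p$ be the probability that $\|x-v\|^2\le1-\tau$, and let $p'$ be its probability under the product of the marginal laws. Data processing for relative entropy gives $\mathcal I(x;v)\ge p\log(1/p')-\log2$. By (6),
$$p\le\frac{8c_0\log(1+1/\tau)}{\tau}+\frac{4\log2}{\tau\log L_0}\le\tau(1-\epsilon),$$
provided $c_0$ is small and $L_0$ is large.

Since $(\alpha,z)$ is independent of $\Omega$, stability gives $p\ge(1-\epsilon)\mathbb P(\|z\|\le1)$. Hence
$$1-\tau\le\mathbb P(\|z\|>1)\le\mathbb E\|z\|^2\le a^2\big(\tau+\nu([N]\setminus I)\big).$$
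Thus $\nu([N]\setminus I)\ge(1-\tau)^2\kappa^{-2}-\tau$. Finally, $\nu_n\ge(kL/n)\nu\ge(1-\tau)\nu$ if $L_0\ge1/\tau$, and (5) completes the proof. ∎

The second lemma reduces the constructions to tracking energy between blocks. The *density* of a nonempty level is $m_l/(N_l-N_{l-1})$.

**Lemma 14.** *Let $V$ be unitary on $l^2(\mathbb N)$. Let $R_1,R_2,\dots$ be consecutive finite intervals that partition $\mathbb N$, with $|R_t|\ge2^{t-2}$. Fix $\epsilon\in(0,1)$, $\sigma\in(0,1]$ and $\kappa>1/\sigma$. There are a constant $C_2$ and unitaries $H_t$ on $\mathbb C^{R_t}$, with $\mu(H_t)\to0$, such that the following holds for $U=(\bigoplus_tH_t)V$.*

*A scheme is $(\kappa,\epsilon)$-stable at $(k,M)$ whenever there is a set $\mathcal T\subseteq[M]$ such that*

*(i) each $R_t$ with $t\in\mathcal T$ lies within one level, whose density $p_t$ satisfies $p_t=1$ or $p_t|R_t|\ge C_2s$;*

*(ii) $\sum_{t\in\mathcal T}\|P_{R_t}Vx\|^2\ge\sigma^2\|x\|^2$ for all $x$ supported in $[M]$.*

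*Proof:* Choose $\tau\in(0,1/2)$ with $\sqrt{1+\tau}\le(1-\tau)\sigma\kappa$. Put $\gamma=\epsilon\tau^2/3$ and $T=\lceil3/(\gamma\epsilon)\rceil$.

*Step 1: choice of the $H_t$.* Call a $d$-subset $S\subseteq R_t$ *good for $(k,M)$* if
$$\frac{|R_t|}{d}\|P_{S\setminus E}Ux\|^2\ge(1-\tau)\|P_{R_t}Vx\|^2$$
for all $x\in\Sigma_{2k,M}$ and all $E\subseteq S$ with $|E|\le2T$.

Draw the $H_t$ independently from Haar measure. For a fixed unit vector $y$ and a fixed set $S'$ of $d'$ rows, the concentration bound for random projections [7] states that
$$\mathbb P\Big(\Big|\frac{|R_t|}{d'}\|P_{S'}H_ty\|^2-1\Big|>\frac\tau4\Big)\le2e^{-c_*\tau^2d'},$$
where $c_*>0$ is absolute.

The vectors $P_{R_t}Vx$, for $x\in\Sigma_{2k,M}$, lie in at most $\binom Mk^2\le e^{2s}$ subspaces of complex dimension at most $2k$. The unit sphere of each has a $1/4$-net of at most $9^{4k}$ points. The norm of a Hermitian form is at most twice its largest modulus on such a net. Hence, if $d\ge4T/\tau$, a fixed $S$ fails to be good with probability at most
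$$2(d+1)^{2T}e^{2s}9^{4k}e^{-c_*\tau^2(d-2T)}.$$
With $c_1=c_*\tau^2/4$, this is at most $e^{-2c_1d}$ for all $d\ge C_1s$, if $C_1$ is large.

By Markov's inequality, the fraction of bad $d$-subsets exceeds $e^{-c_1d}$ with probability at most $e^{-c_1d}$. Sum this over $M\ge1$, over $k,t\le M$ and over $d\ge C_1s$. Since $s\ge\log(eM)$, the sum is at most
$$(1-e^{-c_1})^{-1}\sum_{M\ge1}M^2(eM)^{-c_1C_1}<1$$
for large $C_1$.

An entry of a Haar unitary of size $B$ has squared modulus above $B^{-1/2}$ with probability $(1-B^{-1/2})^{B-1}$ when $B\ge2$. So $\mu(H_t)\to0$ almost surely, by the Borel–Cantelli lemma. We may therefore fix the $H_t$ so that $\mu(H_t)\to0$ and all the above fractions are at most $e^{-c_1d}$.

*Step 2: the sampled matrix.* Let $R=\bigcup_{t\in\mathcal T}R_t$. Write $\pi_i=p_t$ for $i\in R_t$, and let $R^-=\{i\in R:\pi_i<1\}$. Put $D=\operatorname{diag}(\pi_i^{-1/2})$ and $A=DP_{\Omega\cap R}U$.

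If $p_t<1$, the hypergeometric variable $d_t=|\Omega\cap R_t|$ is below $(1-\tau)p_t|R_t|$ with probability at most $e^{-\tau^2C_2s/2}$, by Chernoff's bound for sampling without replacement [11]. Given $d_t$, the set $\Omega\cap R_t$ is uniform. There are at most $M$ blocks to consider. Thus, for large $C_2$, with probability at least $1-\epsilon/3$ all these sets are good and satisfy $d_t\ge(1-\tau)p_t|R_t|$. By (ii), on this event
$$\|P_E^\perp Ax\|\ge(1-\tau)\sigma\|x\|\quad\text{for all }x\in\Sigma_{2k,M},\ E\subseteq R^-,\ |E|\le2T.\tag{7}$$

*Step 3: the decoder.* Suppose (7) holds. Consider vectors $A\alpha+o$, where $\alpha\in\Sigma_{k,M}$ and $o$ is supported on at most $T$ indices of $\Omega\cap R^-$. By (7), the map $A\alpha+o\mapsto\alpha$ is well defined and has Lipschitz constant at most $((1-\tau)\sigma)^{-1}$.

Kirszbraun's theorem [13] states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Our decoder applies such an extension to the weighted data $A\alpha+DP_{\Omega\cap R}z$. If (7) fails, it returns zero.

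*Step 4: the error.* Fix $z$ with $\|z\|\le1$. Call $i\in R^-$ *heavy* if $|z_i|^2>\gamma\pi_i$. The expected number of sampled heavy indices is at most $1/\gamma$. So there are at most $T$ of them, except with probability $\epsilon/3$.

Let $Z$ be the sum of $|z_i|^2/\pi_i$ over the other indices of $\Omega\cap R$. Then $\mathbb EZ\le1$. The sampling indicators are nonpositively correlated, and are constant on $R\setminus R^-$, so
$$\operatorname{Var}Z\le\sum_{i\in R^-\text{ not heavy}}|z_i|^4/\pi_i\le\gamma .$$
By Chebyshev's inequality, $Z\le1+\tau$ except with probability $\epsilon/3$.

Altogether, with probability at least $1-\epsilon$, (7) holds and the weighted data lie within $\sqrt{1+\tau}$ of an admissible vector $A\alpha+o$. The error is then at most $\sqrt{1+\tau}/((1-\tau)\sigma)\le\kappa$. ∎

## Appendix B: Proofs

*Proof of Theorem 6:* Put $\lambda=\min\{\delta,1/2\}$. By hypothesis we can choose $\lambda<\lambda'<\theta<\kappa^{-2}$. Let $c_0,L_0$ be as in Lemma 13, and define
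$$\Theta(n)=\min\{N:\nu_n((N,\infty))\le\lambda'\},\qquad g(n)=\Theta(n)/n.$$
These are finite, and $g(n)\ge1-\lambda'>0$ by (4). Let
$$\mathcal M=\{M:\ g(n)\le2g(M)\text{ for all }\sqrt M\le n\le M\}.$$
This set is infinite. If $g$ is unbounded, it contains every $M$ at which $g$ reaches a new maximum. Otherwise $G=\limsup g$ is positive and finite, and $\mathcal M$ contains every sufficiently large $M$ with $g(M)>3G/4$.

Fix $M\in\mathcal M$ and a scheme as in the statement. If $M/k<L_0^2$, Lemma 13(i) gives $m\ge M/L_0^2\ge\sqrt{Ms}/L_0^2$. Assume from now on that $M/k\ge L_0^2$.

We first show that
$$N\ge\Theta(M).\tag{8}$$
If $\lambda=\delta$, balancing gives $\nu_M((N,\infty))\le\delta<\lambda'$. If $\lambda=1/2$, Lemma 13(ii) with $n=M$ and $I=\emptyset$ gives $\nu_M((N,\infty))<1-\theta<\lambda'$. This proves (8).

Now take $n=\lceil\sqrt{Ms}\,\rceil$. Then
$$\sqrt M\le n\le M,\qquad n/k\ge\sqrt{M/k}\ge L_0,\qquad k\log(n/k)\ge s/4.$$
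Suppose that $m\le c'n$, where
$$c'=\min\{(1-\lambda')/2,\ \theta-\lambda',\ c_0/64\}.$$
By (8), $N_1\le m\le(1-\lambda')M/2\le N/2$. The set $I=(N_1,\Theta(n)]$, which may be empty, receives samples only from the second level. Hence
$$\mathbb E|\Omega\cap I|\le\frac{2m\,\Theta(n)}{\Theta(M)}\le\frac{4c'n^2}{M}\le16c's\le c_0k\log(n/k).$$
On the other hand, (4) and the definition of $\Theta$ give
$$\nu_n([N]\setminus I)\le N_1/n+\lambda'\le\theta .$$
This contradicts Lemma 13(ii). Thus (2) holds with $c=\min\{c',L_0^{-2}\}$. ∎

*Proof of Corollary 7:* Since $m\le N$, the right side of (1) is less than one. Therefore $P_NU$ is injective on $\mathbb C^M$, and $N\ge M$. If $m>2^{-\kappa^4}M$, then (2) follows from $s\le M$. Otherwise (1) shows that the scheme is $\delta$-balanced with $\delta=1/(4\kappa^2)$, and Theorem 6 applies. ∎

*Proof of Theorem 8:* We apply Lemma 14 three times. In each case a column of $V$ has at most two nonzero entries, and their row indices tend to infinity with the column index. Since $\mu(H_t)\to0$, the resulting $U$ is asymptotically incoherent. Also, $N$ will always be the right endpoint of a block, so balancing can be checked on $V$.

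(a) Take $V$ to be the identity and $\sigma=1$. Let $R_1=\{1\}$ and $R_t=(2^{t-2},2^{t-1}]$ for $t\ge2$. Column $j$ of $U$ is supported in $[2j]$, so $U$ is localized.

Put $Q=(M/s)^{1/r}$. For $1\le l\le r$, let $N_l$ be the least power of two that is at least $sQ^l$. Set $m_1=N_1\le2sQ$ and
$$m_l=\min\{N_l-N_{l-1},\lceil2C_2sQ\rceil\},\qquad l\ge2.$$
A block in level $l\ge2$ has size at least $N_{l-1}\ge N_l/(2Q)$. Thus Lemma 14 applies, with $\mathcal T$ indexing the $\lceil\log_2M\rceil+1\le M$ blocks in $[N_r]$. Since $N_r\ge M$, the scheme is $0$-balanced. Its size is at most $CrsQ$.

(b) Let $b_t=0$ for $t\le0$, and
$$b_t=\big\lceil\exp\big(2(b_1+\dots+b_{t-1})\big)\big\rceil,\qquad t\ge1.$$
Partition the rows into consecutive blocks $R_t$, each with two parts of sizes $b_t$ and $b_{t-1}$. Denote the corresponding pieces of a vector $y$ by $y_t',y_t''$. Partition the columns into consecutive blocks $J_t$, each with two parts of sizes $b_t$ and $b_{t-3}$, and denote the pieces of $x$ by $x_t',x_t''$.

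With $\lambda=\min\{\delta,1/2\}$, define $y=Vx$ by
$$\begin{pmatrix}y_t'\\y_{t+1}''\end{pmatrix}=\begin{pmatrix}\sqrt{1-\lambda}&-\sqrt\lambda\\\sqrt\lambda&\sqrt{1-\lambda}\end{pmatrix}\begin{pmatrix}x_t'\\x_{t+3}''\end{pmatrix},\qquad t\ge1.$$
All four pieces have length $b_t$, and each nonempty piece occurs exactly once. Hence $V$ is unitary. Take $\sigma=\sqrt\lambda$, so that $\kappa>1/\sigma$.

Let $X_t=\max R_t$, with $X_t=0$ for $t\le0$. For $t\ge0$ we have
$$X_t\le2(b_1+\dots+b_t)\le\log b_{t+1}.\tag{9}$$
Suppose $M\in J_t$. Then $M\ge t$ and $M>b_{t-1}$, so $X_{t-2}\le\log M\le s$. Choose
$$m_1=N_1=X_{t-2},\qquad N_2=X_t,\qquad m_2=\min\{N_2-N_1,\lceil2C_2s\rceil\},$$
and $\mathcal T=\{1,\dots,t-2\}\cup\{t\}$. Then $m\le Cs$. The block $R_t$ makes up at least half of the second level, so condition (i) of Lemma 14 holds.

Let $x$ be supported in $[M]$. Then $x_u'=0$ for $u>t$, and $x_{u+3}''=0$ for $u>t-3$. The blocks indexed by $\mathcal T$ contain both $y_u'$ and $y_{u+1}''$ for every $u\le t-3$. They also contain
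$$y_{t-2}'=\sqrt{1-\lambda}\,x_{t-2}',\qquad y_t''=\sqrt\lambda\,x_{t-1}',\qquad y_t'=\sqrt{1-\lambda}\,x_t',$$
where pieces with nonpositive index are empty. Since $\lambda\le1/2$, their total energy is at least $\lambda\|x\|^2$. This is condition (ii).

The only piece beyond $N_2$ that can be nonzero is $y_{t+1}''=\sqrt\lambda\,x_t'$. Therefore the scheme is $\delta$-balanced.

(c) Keep the row blocks of (b), but take $V$ to be the identity and $\sigma=1$. For $M\in R_t$, use the endpoints $X_{t-2},X_{t-1},X_t$. Sample the first level fully, and put $m_l=\min\{N_l-N_{l-1},\lceil C_2s\rceil\}$ for $l=2,3$. As before, $X_{t-2}\le s$. Lemma 14 applies with $\mathcal T=[t]$, and the scheme is $0$-balanced.

If $M=X_t$, then (9) gives $X_{t-1}\le\log M\le s$. The first two levels can then be merged and sampled fully, which gives a semi-random scheme of size at most $Cs$. ∎

*Proof of Theorem 9:* Put $\theta=1/(2\kappa^2)$ and take $c_0,L_0$ from Lemma 13. Choose an integer $\Lambda$ with $\|P_{\Lambda j}^\perp Ue_j\|^2\le\theta/2$ for all $j$. By Lemma 13(i), we may assume $M/k\ge L_0^r$.

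Let $L_0k\le n\le M$ and $I=(\theta n/2,\Lambda n]$. By (4) and the choice of $\Lambda$, we have $\nu_n(\mathbb N\setminus I)\le\theta$. Lemma 13(ii) therefore gives
$$\mathbb E|\Omega\cap I|>c_0k\log(n/k).$$
In particular some endpoint exceeds $\theta n/2$. Let $N_l$ be the first one. Only levels $l'\ge l$ meet $I$, and at most a fraction $\Lambda n/N_{l'}$ of level $l'$ lies in $[\Lambda n]$. Hence $\mathbb E|\Omega\cap I|\le m\Lambda n/N_l$. It follows that the interval
$$W(n)=\Big(\frac{\theta n}2,\ \frac{\Lambda mn}{c_0k\log(n/k)}\Big]$$
contains one of $N_1,\dots,N_r$.

Put $Q=(M/s)^{1/r}$, $n_0=L_0k$ and $n_i=\lceil sQ^i\rceil$ for $1\le i\le r$. For $i\ge1$ we have $n_i\le M$ and $n_i/k\ge(M/k)^{1/r}\ge L_0$. Consequently $k\log(n_i/k)\ge s/(2r)$.

Suppose $m\le csQ$. The upper endpoint of $W(n_0)$ is at most $c\Lambda L_0n_1/c_0$. For $1\le i<r$, that of $W(n_i)$ is at most $4cr\Lambda n_{i+1}/c_0$. If $c$ is small, the upper endpoint of each $W(n_i)$ with $i<r$ is thus at most $\theta n_{i+1}/2$. We obtain $r+1$ disjoint intervals, each containing one of $r$ endpoints. This is impossible. ∎

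*Proof of Proposition 10:* Note that $|\xi_i|\ge N/2$ for $i>N$.

In the wavelet example, $\varphi_j=2^{l/2}\chi(2^l\cdot-u)$, where $\chi$ is the wavelet or the scaling function and $2^l\le j$. Approximate $\chi$ in $L^2$ by a smooth function $G$ supported in the same interval. Parseval's identity for the derivative of the rescaled $G$ gives
$$\|P_{\Lambda j}^\perp Ue_j\|\le\|\chi-G\|_{L^2}+\frac{\|G'\|_{L^2}}{\pi\omega\Lambda}.$$
Let $\Lambda\to\infty$ and then $G\to\chi$.

In the Legendre example, for $\xi_i\ne0$,
$$|u_{ij}|^2=\frac{j-\frac12}{|\xi_i|}\,J_{j-1/2}(\pi|\xi_i|)^2,$$
where $J_\beta$ is the Bessel function [2, App. B]. For $t>\beta\ge1/2$, we have $J_\beta(t)^2\le2/(\pi\sqrt{t^2-\beta^2})$ [19, §13.74]. Hence $|u_{ij}|^2\le j/\xi_i^2$ when $|\xi_i|\ge j$. Summation gives $\|P_{\Lambda j}^\perp Ue_j\|^2=\mathcal O(1/\Lambda)$, uniformly in $j$. ∎

*Proof of Theorem 11:* Write $\psi_{l,u}=2^{l/2}\psi(2^l\cdot-u)$, and let $\psi^{\rm per}_{l,u}$ be its periodization. We use two standard facts [8]: $\int\psi=0$, and the span of the first $M$ periodized basis functions is invariant under translation by $1/M$.

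*Step 1: a compressible band-limited function.* Fix a Schwartz function $G$ whose Fourier transform is supported in $[1,4]$ and equals one on $[2,3]$. Put $\gamma_{l,u}=\langle G,\psi_{l,u}\rangle$ for $l,u\in\mathbb Z$.

Since $\psi$ is bounded and compactly supported, $\sum_u|\gamma_{l,u}|\le C2^{l/2}\|G\|_{L^1}$. Its primitive is also bounded and compactly supported, so integration by parts gives $\sum_u|\gamma_{l,u}|\le C2^{-l/2}\|G'\|_{L^1}$. Hence there is an integer $K\ge1$ with
$$\sum_{\max\{|l|,|u|\}>K}|\gamma_{l,u}|<\tfrac12 .$$
Set $k_0=2^{K+4}\ge(2K+1)^2$.

For $j\ge0$, let $g_j$ be the periodization of $2^{j/2}G(2^j\cdot)$. Its Fourier coefficients are $2^{-j/2}\mathcal FG(2^{-j}\xi)$, so it has mean zero and $L^2$ norm at least one. Its wavelet coefficients are
$$\langle g_j,\psi_{l,u}^{\rm per}\rangle=\sum_{u'\equiv u\ (\mathrm{mod}\ 2^l)}\gamma_{l-j,u'} .$$
Their $l^1$ norm is at least their $l^2$ norm, and so at least one. Outside a set of at most $k_0$ indices, all with $l\le j+K$, their $l^1$ norm is less than $1/2$. That set therefore carries more than half of the $l^1$ norm.

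*Step 2: repetition.* Let $q$ be the largest power of two with $k_0q\le k$. Let $n=q2^j$ be the least power of two that is at least $\max\{m,q\}$. If $c\le1/k_0$, then
$$n\le2\max\{m,q\}\le2^{-K-3}M.$$
Let $f(x)=\sqrt q\,g_j(qx)$, and let $h$ be its coefficient vector. Since
$$\sqrt q\,\psi^{\rm per}_{l,u}(qx)=\sum_{b=0}^{q-1}\psi^{\rm per}_{l+\log_2q,\;u+b2^l}(x),$$
the vector $h$ consists of the coefficients of $g_j$, each repeated $q$ times. So there is a set $\Gamma$ with $|\Gamma|\le k$ and
$$\|P_\Gamma h\|_{l^1}>\|P_\Gamma^\perp h\|_{l^1}.$$
The scales in $\Gamma$ satisfy $2^l\le2^Kn<M$, so $\Gamma\subseteq[M]$. Put $\alpha=P_\Gamma h$. The vector $\alpha-P_Mh$ has strictly smaller $l^1$ norm than $\alpha$. It is feasible for (3) whenever $P_\Omega UP_Mh=0$.

*Step 3: the samples miss the spectrum.* The spectrum of $f$ lies in $q\mathbb Z\cap[n,4n]$. Projection onto the first $M$ basis functions commutes with translation by $1/M$, and so preserves each residue class of frequencies modulo $M$. Thus $UP_Mh$ is supported on the frequencies
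$$F=(q\mathbb Z\cap[n,4n])+M\mathbb Z .$$
All of these have modulus at least $n\ge N_1$, so the first level misses $F$.

The first $N$ frequencies are consecutive integers and $N\ge M$. At most $(2N/M)(4n/q)$ of them lie in $F$. Since $N_1\le N/2$, the second level has density at most $2m/N$. Using $q\ge k/(2k_0)$, the probability of sampling any point of $F$ is at most
$$\frac{16mn}{qM}\le32\max\Big\{\frac{m^2}{qM},\frac mM\Big\}\le32\max\{2k_0c^2,c\}.$$
This is at most $\epsilon$ when $c$ is small enough. ∎
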